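\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\aent}{\overline{\Gamma^*}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Characterising Source Correlation via Almost Entropic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard outer bound for networks with correlated sources describes the sources only through joint entropies involving auxiliary random variables. Such entropies can determine a distribution when they hold exactly, but the bound imposes them only per symbol and in the limit. For every finite source, we give an explicit countable family of auxiliary variables that remains effective in this limit: any one element adjoined to the family in an almost entropic function is dominated by an actual single-letter random variable. It follows that the almost entropic outer bounds converge to the capacity region for networks with one helper, common side information, and private links from a node that sees all sources. This class contains the Gray--Wyner network, source coding with a helper, and coding for computing. The linear programming bound has no such property. We give a single-link problem in which it admits rate $\log d$ for every choice of auxiliary variables, while the required rate is linear in $d$. We do not prove tightness for general networks.
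\end{abstract}

\section{Introduction}

We start from a small example. Let $(F_1,F_2)$ be uniform on $\{(0,0),(0,1),(1,0)\}$. This source has three binary partition variables, namely $F_1$, $F_2$ and $F_1\oplus F_2$. Each has entropy $a=h_b(1/3)$, where $h_b$ is the binary entropy function, and any two have joint entropy $s=\log 3$. (Logarithms are to base two.) Now take independent uniform bit strings $b_0,b_1,b_2$ of lengths about $n(2a-s)$, $n(s-a)$ and $n(s-a)$. As $n\to\infty$, the triple
\begin{equation}\label{eq:fake}
(b_0,b_1),\qquad (b_0,b_2),\qquad (b_0,b_1\oplus b_2)
\end{equation}
has the same entropies per symbol. Its correlation is nevertheless of another kind. The mutual information in \eqref{eq:fake} is a common string, whereas no common string of positive rate can be extracted from i.i.d.\ copies of $F_1$ and $F_2$ \cite{GK}.

Thakor, Chan and Grant \cite{TCG16} showed that the exact entropies of the binary partition variables determine a random vector of given support size, up to relabelling. Their purpose was to bound the capacity of networks. The example shows that a further question has to be answered for that purpose: \emph{can entropies capture the correlation of a source when they are known only per symbol and in the limit?} To make this precise, we recall their bound.

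A network is a directed acyclic graph whose edge $e$ is a noiseless link of capacity $C_e\ge0$. The sources form a random vector $Z$ on a finite alphabet $\mathcal Z$, repeated independently over time. Each source is available at some nodes and demanded at others. The capacity region $\R$ is the closure of the set of tuples $(C_e)$ for which all demands can be met with vanishing block error probability.

Let $\Gamma$ be the class of polymatroids. Let $\aent$ be the class of \emph{almost entropic} functions, that is, limits of entropy functions. Let $\cL$ be a finite family of finitely valued auxiliary variables, jointly distributed with $Z$. For $\Delta\in\{\Gamma,\aent\}$, define $\R(\Delta,\cL)$ as the set of tuples $(C_e)$ for which some $h\in\Delta$, on the sources, auxiliary variables and edges, satisfies the following.
\begin{enumerate}
\item It agrees with the entropy $H$ on the sources and $\cL$.
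\item Each edge has zero conditional rank given the inputs of its tail, and each demanded source has zero conditional rank given the inputs of its sink.
\item $h(e)\le C_e$ for every edge $e$.
\end{enumerate}

\begin{theorem}[Outer bounds {\cite[Theorem 2]{TCG17}}]\label{thm:outer}
For every $\cL$,
\[
\R\subseteq\R(\aent,\cL)\subseteq\R(\Gamma,\cL).
\]
\end{theorem}

The last region is the linear programming (LP) bound.

\begin{remark}
Exact entropy constraints are very expressive. Li \cite{Li} used exact independence relations to describe general capacity regions. Salek and Smith \cite{SS} obtained the broadcast channel region by slicing the entropic region, projecting, and then taking the closure. In $\R(\aent,\cL)$ the closure is taken \emph{before} the constraints are imposed, so each constraint may fail by $o(n)$ bits on a block of length $n$. Consequences of exact constraints need not survive such errors \cite{KR}.
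\end{remark}

Auxiliary variables are known to tighten outer bounds in examples \cite{TCG17,GYJ}, and the LP bound is known to be loose for some networks with independent sources \cite{CG}. We are not aware of an earlier proof that the almost entropic bound reaches the capacity region of the Gray--Wyner network for general sources. We prove this for a larger class of networks. We also prove that, within the same class, no choice of auxiliary variables removes an exponential gap in the LP bound.

\section{Main results}

For a polymatroid $h$ we write $h(A|B)$ and $I_h(A;B|C)$ as for entropies. We say that $B$ \emph{determines} $A$ if $h(A|B)=0$, and that they are \emph{independent} if $I_h(A;B)=0$. A polymatroid on a countable set is defined on its finite subsets. It is almost entropic if all its finite restrictions are.

\subsection{General Source Case}

Our auxiliary variables use independent randomness as well as the source.

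\begin{definition}[Randomised Partition Variables]
For each positive integer $m$, take countably many uniform random variables with $m$ values. All of them are independent of one another and of $Z$. We call them \emph{coins}. Let $\K$ be the set of all functions of $Z$ and finitely many coins, where two functions are identified if each determines the other. Let $\K_n\subset\K$ be the finite set of functions that use only the first $n$ coins of each size $m\le n$.

A \emph{model} of $Z$ is an almost entropic function on a countable set containing $\K$ that agrees with $H$ on $\K$.
\end{definition}

\begin{theorem}[Single-Letter Domination]\label{thm:main}
Let $X$ and $Y$ be functions of $Z$. Let $h$ be a model of $Z$, and let $W$ be an element of its ground set with $I_h(W;Z|X)=0$. Then there is a finitely valued random variable $U$, jointly distributed with $Z$, such that
\begin{align}
I(U;Z|X)&=0,\label{eq:m1}\\
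H(Z|U,Y)&=h(Z|W,Y),\label{eq:m2}\\
H(F|U,Y)&\le h(F|W,Y)\quad\text{for every function $F$ of $Z$.}\label{eq:m3}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:types} and \ref{app:main}.
\end{IEEEproof}

For $X=Z$ the hypothesis on $W$ is empty. The theorem thus constrains every edge of every network.

\begin{remark}
If $h$ comes from an actual code of length $n$, the theorem is the usual single-letterisation, proved by the chain rule over $n$ time instants. A model has no time instants, and it comes with no probabilities. The main step is to recover probabilities from ranks alone. We show that several copies of $\K$ which share their coins always have a joint \emph{type}, and that their ranks are bounded by the entropies of this type (Proposition \ref{prop:type}). The variable $U$ is then sampled from the type of many conditional copies of the source.
\end{remark}

\subsection{Two-Source Case}

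For a pair of sources, Theorem \ref{thm:main} identifies all the ways in which one further element can be related to the pair. This is the information recorded by the uncertainty region of \cite{GYJ}.

\begin{corollary}\label{cor:pair}
Let $Z=(F_1,F_2)$. The following two sets have the same closure:
\begin{enumerate}
\item the triples $(I_h(W;F_1),I_h(W;F_2),I_h(W;Z))$, over all models $h$ and elements $W$;
\item the triples $\frac1n(I(U;F_1^n),I(U;F_2^n),I(U;Z^n))$, over all $n$ and all finitely valued $U$ jointly distributed with the i.i.d.\ block $Z^n$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Normalised entropies of i.i.d.\ blocks form a model, so the second set lies in the first.

For the converse we use a binning argument, as in \cite{LE}. Let $(v_1,v_2,r)$ be in the first set. The polymatroid axioms give $l_i\le v_i\le m_i$, where
\[
l_i=\max\{0,r-H(Z|F_i)\},\qquad m_i=\min\{r,H(F_i)\}.
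\]
The closure of the second set is convex, by time sharing. It contains $(l_1,l_2,r)$, by random binning of $Z^n$ at rate $r$. It contains $(m_1,l_2,r)$: bin $F_1^n$ at rate $r$ if $r\le H(F_1)$, and otherwise take $F_1^n$ together with a bin index of $Z^n$ of rate $r-H(F_1)$. By symmetry it contains $(l_1,m_2,r)$. By Theorem \ref{thm:main}, with $X=Z$ and $Y$ constant, it contains a point $(u_1,u_2,r)$ with $v_i\le u_i\le m_i$. The convex hull of these four points contains $(v_1,v_2,r)$.
\end{IEEEproof}

\subsection{Applications: Tightness of the outer bounds}

\begin{definition}[Helper Network]
Let $X,Y,F_1,\ldots,F_r$ be sources, that is, components of $Z$. A helper observes $X$ and sends a message over a link of capacity $C_0$. The message is relayed to $r$ sinks over links of unlimited capacity. A second node observes all of $Z$ and has a link of capacity $C_i$ to sink $i$. Every sink observes $Y$, and sink $i$ demands $F_i$.
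\end{definition}

With $X$ equivalent to $Z$ and $Y$ constant, this is the Gray--Wyner network \cite{GW} with $r$ sinks, which is the network used as the example in \cite{TCG16}. With $r=1$ and $Y$ constant, it is source coding with a helper \cite{AK,Wy}. With $r=1$ and $C_1=0$, it includes coding for computing \cite{OR}. The single-letter formula below is the familiar one for these problems. The new assertion is that the entropy constraints alone imply it.

\begin{theorem}[Almost Entropic Bound]\label{thm:tight}
For every helper network and every source distribution on a finite alphabet,
\[
\bigcap_{n\ge1}\R(\aent,\K_n)=\R .
\]
Both sides consist of the tuples for which some $U$ with $I(U;Z|X)=0$ satisfies
\begin{equation}\label{eq:region}
C_0\ge I(U;X|Y),\qquad C_i\ge H(F_i|U,Y)\quad(1\le i\le r).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $(C_e)$ lie in the intersection, with witnesses $h_n$. On each finite set the values of $h_n$ are bounded. A subsequence therefore converges pointwise to a model $h$ that satisfies the network constraints. If $W$ is the helper's edge, then
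\[
h(W|X)=0,\qquad h(W)\le C_0,\qquad h(F_i|W,Y)\le C_i .
\]
Take $U$ from Theorem \ref{thm:main}. By \eqref{eq:m1} and \eqref{eq:m2},
\[
I(U;X|Y)=I(U;Z|Y)=I_h(W;Z|Y)\le C_0 .
\]
The other inequalities in \eqref{eq:region} follow from \eqref{eq:m3}.

Every tuple satisfying \eqref{eq:region} is in $\R$ by the standard scheme \cite{EK}. Wyner--Ziv coding at any rate above $I(U;X|Y)$ gives all sinks a codeword $U^n$ that is jointly typical with $Z^n$ with high probability. Sink $i$ then recovers $F_i^n$ from a bin index of any rate above $H(F_i|U,Y)$. Finally, $\R$ lies in the intersection by Theorem \ref{thm:outer}.
\end{IEEEproof}

\begin{example}
The coins cannot be omitted. Consider the Gray--Wyner network with the three-point source of the Introduction. By \eqref{eq:fake}, the tuple $(2a-s,s-a,s-a)$ satisfies the almost entropic bound built from all functions of $Z$. For this tuple, \eqref{eq:region} would force $I(U;F_1)=I(U;F_2)=I(U;Z)=2a-s>0$. The first two equalities make the conditional law of $U$ the same at all three points, so $I(U;Z)=0$. Hence the tuple is not achievable.
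\end{example}

Theorem \ref{thm:tight} fails badly when $\aent$ is replaced by $\Gamma$.

\begin{theorem}[LP Bound]\label{thm:lp}
Let $d=4p$, where $p$ is an odd prime. There is a helper network with one sink, with $X,Y\in\{\pm1\}^d$ and a binary demand, such that
\begin{enumerate}
\item $(\log d,\,0)\in\R(\Gamma,\cL)$ for every family $\cL$ of auxiliary variables;
\item $(C_0,0)\in\R$ only if $C_0\ge 0.09\,d-\log d$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lp}.
\end{IEEEproof}

\begin{remark}
The reason for the gap is that the polymatroid axioms also hold for a quantum message. The source is taken from the distributed Deutsch--Jozsa problem \cite{BCW}. Quantum auxiliary systems were separated from classical ones in \cite{BG}. Quantum states that violate classical non-Shannon inequalities are given in \cite{Fa,Su}.
\end{remark}

\section{Conclusion}

Entropies of randomised partition variables describe a source well enough to give the capacity region of every helper network, even when they are imposed only in the limit. Non-Shannon inequalities are essential for this, since without them the bound can be exponentially loose.

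Several questions remain. Theorem \ref{thm:main} treats one adjoined element at a time. Can any finite number of adjoined elements be realised jointly, in the limit, on i.i.d.\ blocks of the source? Our argument also uses compactness and gives no explicit estimates. How many auxiliary variables and copy steps are needed for a given accuracy?

\appendices

\section{Joint types}\label{app:types}

A finite set of elements of a polymatroid will be treated as a single element. An \emph{extension} always means an almost entropic extension. For a random variable $T$ and an event $E$, let $T[E]$ equal $T$ on $E$ and an erasure symbol off $E$.

We use three known properties of an almost entropic function $h$ on a countable set $N$.
\begin{enumerate}
\item[(P1)] (Conditioning \cite{MC}) For finite $B\subseteq N$, the function $h(\cdot|B)$ is almost entropic.
\item[(P2)] (Copy lemma \cite{ZY}) For $C\subseteq N$, there is an extension to $N\cup N'$, with a rank-preserving bijection $x\mapsto x'$ from $N$ to $N'$ that fixes $C$ pointwise, such that
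\[
h(B'|A)\ge h(B|C)\qquad\text{for all finite }A,B\subseteq N .
\]
Here $h(B|C)$ is the infimum of $h(B|C_0)$ over finite $C_0\subseteq C$.
\item[(P3)] (Ahlswede--K\"orner lemma \cite[Proposition 3.6]{BBFP}) For finite $x,y,\theta\subseteq N$, there is an extension by an element $u$ such that $h(u|x,y)=0$ and $h(v|u)=h(v|\theta)$ for $v=x$, $v=y$ and $v=(x,y)$.
\end{enumerate}
These are usually stated for finite $N$. The countable case follows by exhausting $N$ with finite sets and taking a pointwise convergent subsequence. Applying (P3) countably many times gives a countable extension that contains such an element $u$ for each of its own triples $x,y,\theta$. We call it a \emph{closed} extension.

\begin{definition}[System of Copies]\label{def:system}
Let $\omega$ be a finite tuple of coins, and let $D=(Z,\omega)$. A \emph{system of copies} is an almost entropic function $h$ on a countable set containing copies $\K^0,\ldots,\K^k$ of $\K$, with the following properties. We write $K^j$ for the copy of $K$ in $\K^j$.
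\begin{enumerate}
\item $h$ agrees with $H$ on each $\K^j$.
\item A function of the coins alone is the same element in all copies.
\item Every finite tuple of coins outside $\omega$ is independent of $\bD=(D^0,\ldots,D^k)$.
\end{enumerate}
\end{definition}

For functions $B_0,\ldots,B_k$ of $D$, write $\bB=(B_0^0,\ldots,B_k^k)$. If $Q$ is a joint distribution of actual random variables $D^0,\ldots,D^k$, the same symbols denote the corresponding functions of these variables, and $H_Q$ denotes their entropy.

\begin{proposition}[Joint type]\label{prop:type}
For every system of copies there is a distribution $Q$ with the following properties.
\begin{enumerate}
\item[(a)] Under $Q$, each $D^j$ has the law of $D$.
\item[(b)] Let $B$ be a function of $D$. If every function of $B$ and the coins is the same element in $\K^0$ and $\K^j$, then $B^0=B^j$ almost surely under $Q$. In particular, all copies of $\omega$ agree.
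\item[(c)] $h(A|\bB)\le H_Q(A|\bB)$ for every $\bB$ and every function $A$ of $\omega$.
\item[(d)] $h(\bB)\le H_Q(\bB)$ for every $\bB$.
\end{enumerate}
\end{proposition}

The proof needs two lemmas. The first is a form of the fact that a tensor product with the matroid $U_{2,3}$ yields common information and the Ingleton inequality \cite{Be1,Be2}.

\begin{lemma}[Common information]\label{lem:ci}
Let $\eta$ be almost entropic, with elements $x_i,y_i$ for $i=1,2,3$. Suppose that any two of the $x_i$ determine the third, that the same holds for the $y_i$, and that the three pairs $(x_i,y_i)$ are pairwise independent. Then every closed extension of $\eta$ has an element $u$ with
\[
\eta(u|x_1)=\eta(u|y_1)=0,\qquad \eta(u)=I_\eta(x_1;y_1).
\]
\end{lemma}
\begin{IEEEproof}
For $i\ne j$ we have $\eta(x_i)+\eta(x_j)=\eta(x_1,x_2,x_3)$, so all $\eta(x_i)$ have one value $a$. Likewise $\eta(y_i)=b$ and $\eta(x_i,y_i)=s$ for all $i$. Put $\theta=(x_2,y_3)$, so that $\eta(\theta)=a+b$. Then
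\begin{align*}
\eta(\theta,x_1)&=\eta(x_1,x_3,y_3)=a+s,\\
\eta(\theta,y_1)&=\eta(y_1,x_2,y_2)=b+s,\\
\eta(\theta,x_1,y_1)&=\eta(x_1,y_1,x_2,y_2)=2s.
\end{align*}
Thus $\theta$ has mutual information $a+b-s=I_\eta(x_1;y_1)$ with each of $x_1$, $y_1$ and $(x_1,y_1)$. The element $u$ given by (P3) has the same three mutual informations and is determined by $(x_1,y_1)$. The claim follows.
\end{IEEEproof}

Now fix a system of copies and a tuple $\bB$. Let $\eta$ be any closed extension of $h(\cdot|\bB)$. Write $x\preceq y$ if $\eta(x|y)=0$, and $x\simeq y$ if also $y\preceq x$.

Call a function of the coins \emph{fresh} if it is uniform on its range and independent of $\omega$. It may involve $\omega$, so a pair of fresh variables need not be fresh. If $T$ is fresh and is a function of $\omega$ and other coins $R$, then
\[
I_h(T;\bD)\le I(T;\omega)+I_h(R;\bD|\omega)=0 .
\]
Hence $\eta(T)=H(T)$. A \emph{new} coin is one outside $\omega$ that is not used by the variables under discussion. By Definition \ref{def:system}, new coins are independent under $\eta$ of $\bD$ and the coins already in use, taken together.

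\begin{definition}[Parts]
A \emph{part} $\alpha$ assigns to every fresh $T$ an element $\alpha T\preceq T$, in such a way that
\begin{equation}\label{eq:natural}
\alpha T\preceq(\alpha S,\alpha S')\quad\text{whenever $S,S',T$ are fresh and $T$ is a function of $(S,S')$.}
\end{equation}
Write $\alpha\le\beta$ if $\alpha T\preceq\beta T$ for all fresh $T$. We identify $\alpha$ and $\beta$ if also $\beta\le\alpha$.
\end{definition}

For i.i.d.\ blocks, restriction to a set of time instants is a part. The smallest part $0$ sends every $T$ to a constant, and the largest part $1$ sends $T$ to itself. By \eqref{eq:natural}, $\alpha(S,S')\simeq(\alpha S,\alpha S')$ whenever $S$, $S'$ and $(S,S')$ are fresh. The next lemma shows that parts always combine like sets.

\begin{lemma}[Properties of parts]\label{lem:parts}
\mbox{}
\begin{enumerate}
\item (Mass) Each part $\alpha$ has a number $|\alpha|\in[0,1]$ such that $\eta(\alpha T)=|\alpha|H(T)$ for all fresh $T$. In particular, $\alpha\le\beta$ and $|\alpha|=|\beta|$ imply $\alpha=\beta$.
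\item (Lattice) The parts form a lattice, and $|\alpha\vee\beta|+|\alpha\wedge\beta|=|\alpha|+|\beta|$.
\item (Distributivity) This lattice is distributive.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $T$ be fresh with range $\ZZ_n$, and let $R$ be a new coin on $\ZZ_n$. The elements $\alpha T$, $\alpha R$ and $\alpha(T+R)$ are pairwise independent, and any two determine the third. They therefore have equal rank. The same $R$ can be used for any two such $T$, so $\eta(\alpha T)=c(n)$ depends only on $n$.

Two independent coins give $c(mn)=c(m)+c(n)$. A uniform ordered pair of distinct elements of $\ZZ_{n+1}$ gives $c(n(n+1))\le2c(n+1)$, that is, $c(n)\le c(n+1)$. Comparing powers of $n$ with powers of $2$ now gives $c(n)=c(2)\log n$.

2) The join is $(\alpha\vee\beta)T=(\alpha T,\beta T)$. For the meet, apply Lemma \ref{lem:ci} to the images of $T,R,T+R$ under $\alpha$ and $\beta$. We obtain an element $\gamma T$ that is determined by each of $\alpha T$ and $\beta T$, with
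\begin{equation}\label{eq:meetmass}
\eta(\gamma T)=I_\eta(\alpha T;\beta T)=\bigl(|\alpha|+|\beta|-|\alpha\vee\beta|\bigr)H(T).
\end{equation}
If $v\preceq\alpha T$ and $v\preceq\beta T$, then $\eta(v,\gamma T)\le I_\eta(\alpha T;\beta T)$, and so $v\preceq\gamma T$. It only remains to prove \eqref{eq:natural} for $\gamma$.

If $T$ is a function of $S$, the last observation gives $\gamma T\preceq\gamma S$. Next let $(S_1,\ldots,S_l)$ be a fresh tuple with independent components. Then $(\gamma S_1,\ldots,\gamma S_l)\preceq\gamma(S_1,\ldots,S_l)$, and both sides have the same rank by \eqref{eq:meetmass}. Hence
\begin{equation}\label{eq:indep}
\gamma T\preceq(\gamma S_1,\ldots,\gamma S_l)\quad\text{for every fresh function $T$ of this tuple.}
\end{equation}

We reduce the general case to \eqref{eq:indep} by additive masking, as in secure computation \cite{Bea}. Let $T=\phi(S,S')$ have range $\ZZ_n$, and extend $\phi$ arbitrarily to all pairs of values. Let $e_S$ be the indicator vector of the value of $S$, with entries in $\ZZ_n$. Take new coins $R_1$, uniform on the vectors of that length, and $P$, uniform on $\ZZ_n$. Put
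\[
R_2=e_S-R_1,\qquad T_1=\sum_s R_1(s)\phi(s,S')+P,\qquad T_2=\sum_s R_2(s)\phi(s,S')-P .
\]
Then $T=T_1+T_2$. Each of the tuples
\[
(S,R_1),\qquad (S',R_1,P),\qquad (S',R_2,P),\qquad (T_1,T_2)
\]
is fresh and has independent components. They determine $R_2$, $T_1$, $T_2$ and $T$, respectively. Four uses of \eqref{eq:indep} give $\gamma T\preceq(\gamma S,\gamma S',R_1,P)$. The pair $(R_1,P)$ is independent of $(S,S',T)$, hence of $(\gamma S,\gamma S',\gamma T)$, and so it can be dropped.

3) A lattice with a strictly increasing modular valuation is modular. A modular lattice that is not distributive contains three elements $\alpha_1,\alpha_2,\alpha_3$ with a common pairwise meet $o$ and a common pairwise join $\iota\ne o$ \cite{Bir}. Suppose that such parts exist. Then $|\alpha_i|=|o|+q$ and $|\iota|=|o|+2q$ for some $q>0$.

Choose $T=(T_1,T_2,T_3,T_4)$, a function of a new coin, such that every subtuple is uniform on its range and
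\begin{equation}\label{eq:ingleton}
I(T_1;T_2)>I(T_1;T_2|T_3)+I(T_1;T_2|T_4)+I(T_3;T_4).
\end{equation}
Such a tuple exists by the type class construction of \cite{CY}. Indeed, for independent fair bits $c,d$, the quadruple $(\min\{c,d\},\max\{c,d\},c,d)$ makes the left side positive and the right side zero. Let $T$ be uniform on the sequences of length $4n$ with this empirical distribution. Its entropies are $4n$ times those of the quadruple, up to $O(\log n)$, so \eqref{eq:ingleton} holds for large $n$.

Put $\eta'=\eta(\cdot|oT)$. For a subtuple $S$, the variable $T$ is equivalent to a pair $(S,S')$ with $S'$ uniform and independent of $S$. Hence $oT\simeq(oS,oS')$, and for every part $\beta\ge o$,
\[
\eta'(\beta S)=\eta(\beta S,oS')-\eta(oT)=(|\beta|-|o|)H(S).
\]
It follows that $x_i=\alpha_iT_1$ and $y_i=\alpha_iT_2$ satisfy the hypotheses of Lemma \ref{lem:ci} under $\eta'$. It also follows that the elements $t_l=\alpha_1T_l$, $1\le l\le4$, have rank function $qH$. With the common information $u$ of $t_1$ and $t_2$,
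\begin{align*}
I_{\eta'}(t_1;t_2)=\eta'(u)&\le\eta'(u|t_3)+\eta'(u|t_4)+I_{\eta'}(t_3;t_4)\\
&\le I_{\eta'}(t_1;t_2|t_3)+I_{\eta'}(t_1;t_2|t_4)+I_{\eta'}(t_3;t_4).
\end{align*}
Dividing by $q$ contradicts \eqref{eq:ingleton}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:type}]
For an event $E$ determined by $B_j$, define $\epsilon^j_ET=(T[E])^j$. This is a part, because the required functional dependences hold in $\K^j$ given $B_j^j$. Moreover
\[
\epsilon^j_{E\cup E'}=\epsilon^j_E\vee\epsilon^j_{E'},\qquad \eta(\epsilon^j_ET)\le H(T[E]\,|\,B_j)=\Pr(E)H(T).
\]
The parts for $E$ and $E^c$ have join $1$. Hence $|\epsilon^j_E|=\Pr(E)$, and disjoint events give parts with meet $0$.

By distributivity, the parts $\epsilon^j_E$ generate a Boolean algebra, on which the mass is a probability measure. In particular, the \emph{cells}
\[
\epsilon_b=\bigwedge_{j=0}^k\epsilon^j_{\{B_j=b_j\}},\qquad b=(b_0,\ldots,b_k),
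\]
are pairwise disjoint and have join $1$. Let $R$ be a new fair bit, and let $E_j$ be an event determined by $B_j$ for each $j$. Taking complements gives
\begin{equation}\label{eq:box}
\Bigl|\bigwedge_j\epsilon^j_{E_j}\Bigr|=1-h\bigl((R[E_0^c])^0,\ldots,(R[E_k^c])^k\,\big|\,\bB\bigr).
\end{equation}
The right side does not depend on the closed extension. It is also unchanged when $\bB$ is replaced by $\bD$, since the tuple in it is determined by $(R,\bB)$ and $R$ is independent of $\bD$. Define $Q$ by the masses of the cells for $\bB=\bD$. By \eqref{eq:box},
\begin{equation}\label{eq:cells}
|\epsilon_b|=Q(\bB=b)\qquad\text{for every $\bB$ and every closed extension.}
\end{equation}

Property (a) is the identity $|\epsilon^j_E|=\Pr(E)$. Under the hypothesis of (b), we have $\epsilon^0_E=\epsilon^j_E$ for each event $E$ determined by $B$. Thus $\epsilon^0_E\wedge\epsilon^j_{E^c}=0$, which gives (b).

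To prove (c), let $A$ take values in $\ZZ_m$. Fix $n\ge m$. For each $b$, partition $\ZZ_n$ into nonempty sets $I_{ab}$, $a\in\ZZ_m$. Take new coins $\zeta_{ab}$ and $\zeta'_{ab}$ on $I_{ab}$, $R$ on $\ZZ_m$, and $R'$ on $\ZZ_n$. Put
\[
\bR=(R,R'),\qquad S_b=\zeta_{Ab}+R',\qquad \Lambda=(\epsilon_bS_b)_b .
\]
The variables $S_b$, $\bR$ and $A+R$ are fresh. The pair $(S_b,\bR)$ determines $\zeta_{Ab}$, hence $A$, hence $A+R$. By \eqref{eq:natural}, $\epsilon_b(A+R)\preceq(\Lambda,\bR)$ for every $b$. The cells have join $1$, so $A\preceq(\Lambda,\bR)$. Also $\eta(\Lambda)\le\sum_b|\epsilon_b|\log n=\log n$. Therefore
\begin{equation}\label{eq:upper}
h(A|\bB)=\eta(A|\bR)=\eta(\Lambda|\bR)-\eta(\Lambda|A,\bR)\le\log n-\eta(\Lambda|A,\bR).
\end{equation}

To bound the last term, pass to a closed extension $\eta'$ of $\eta(\cdot|A)$. This is a closed extension of the kind considered above, with $B_0$ replaced by $(A,B_0)$. By \eqref{eq:cells}, its cells $\epsilon_{ab}$ have masses $Q(a,b)=Q(A=a,\bB=b)$.

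The old cell $\epsilon_b$ is still a part under $\eta'$. It keeps its mass, since fresh variables are independent of $\bD$. It lies below the meet of the parts $\epsilon^j_{\{B_j=b_j\}}$ formed under $\eta'$, and that meet has the same mass by \eqref{eq:box}. The two therefore coincide, and $\epsilon_{ab}\le\epsilon_b$.

Let $S_{ab}$ equal $\zeta'_{ab}$ if $A=a$, and $\zeta_{ab}$ otherwise. Then $(R',S_{ab})$ is fresh, and $\zeta_{ab}$ is a function of $S_b$ and $(R',S_{ab})$. Since $S_{ab}[A=a]=\zeta'_{ab}[A=a]$, we have $\epsilon_{ab}S_{ab}\preceq\zeta'_{ab}$ under $\eta'$. Hence \eqref{eq:natural} gives
\[
\epsilon_{ab}\zeta_{ab}\preceq(\epsilon_bS_b,R',\zeta'_{ab})\qquad\text{under }\eta'.
\]
All the new coins are independent under $\eta'$. Writing $\zeta'=(\zeta'_{ab})_{a,b}$, we obtain
\[
\eta(\Lambda|A,\bR)\ge\eta'(\Lambda|\bR,\zeta')\ge\eta'\bigl((\epsilon_{ab}\zeta_{ab})_{a,b}\,\big|\,\bR,\zeta'\bigr)=\sum_{a,b}Q(a,b)\log|I_{ab}| .
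\]
Together with \eqref{eq:upper}, this gives $h(A|\bB)\le\sum_{a,b}Q(a,b)\log(n/|I_{ab}|)$. Let $n\to\infty$, with $|I_{ab}|/n\to Q(a|b)$ whenever $Q(\bB=b)>0$. This proves (c).

For (d), label the range of each $B_j$ by a cyclic group, and add to $\omega$ a new coin $R_j$ on that group. We still have a system of copies. By \eqref{eq:box}, its type has $Q$ as a marginal, and we denote it by $Q$ too. Put $A=(R_0,\ldots,R_k)$ and $B_j'=B_j+R_j$. Since $A$ is independent of $\bB$ under $h$, and $h(\bB')\le H(A)$,
\[
h(A|\bB')=h(\bB)+H(A)-h(\bB')\ge h(\bB).
\]
Under $Q$, the pair $(\bB,\bB')$ determines $A$ by (b), so $H_Q(A|\bB')\le H_Q(\bB)$. Now apply (c).
\end{IEEEproof}

\section{Single-letter domination}\label{app:main}

We prove Theorem \ref{thm:main}. First apply (P2) over the set of functions of $Z$, and replace $\K$ by its copy. This changes none of the quantities in the theorem. We may therefore assume that every finite tuple of coins is independent of $(Z,W)$.

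Let $M$ be a large integer, and put $L=M^2$, $k=M^3$ and $\lambda=L/(L+M)$. All $o(1)$ terms refer to $M\to\infty$. Take a coin $\omega$ with $(L+M)k$ values. Label its values by pairs, so that $\omega=(\tau,J)$ with $1\le\tau\le L+M$ and $1\le J\le k$. For a function $F$ of $Z$, abbreviate
\[
F[t]=F[\tau=t],\qquad Z[t,j]=Z[\tau=t,J=j].
\]
The variables $Z[1],\ldots,Z[L]$ will play the role of time instants. For $0\le m<M$ and $1\le t\le L$, put
\begin{align*}
W_m&=(W,\tau,Z[L+1],\ldots,Z[L+m]),\\
G_{tm}&=(W_m,Z[1],\ldots,Z[t-1],Y[t+1],\ldots,Y[L]),\\
\delta_{tm}&=\sum_{j=1}^kh(Z[t,j]\,|\,G_{tm},\omega)-h(Z[t]\,|\,G_{tm}).
\end{align*}

The next lemma is a version of the pinning argument of \cite{Mo,RT}.

\begin{lemma}[Near independence]\label{lem:pin}
All $\delta_{tm}$ are nonnegative. For some labelling of $\omega$ and some $m$,
\[
\sum_{t=1}^L\delta_{tm}\le H(Z)/M .
\]
\end{lemma}
\begin{IEEEproof}
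The variable $J$ is independent of $(Z,W,\tau)$, so $h(Z[t]\,|\,G_{tm})=h(Z[t]\,|\,G_{tm},\omega)$. By the chain rule,
\[
\delta_{tm}=\sum_{j=1}^kI_h\bigl(Z[t,j];(Z[t,i])_{i<j}\,\big|\,G_{tm},\omega\bigr).
\]
Choose the labelling uniformly at random. Exchanging the labels $(t,i)$ and $(L+m+1,i)$ for all $i<j$ changes neither $Z[t,j]$ nor the information in $(G_{tm},\omega)$. The expectation of the $j$th term is therefore at most
\[
\E\,I_h\bigl(Z[t,j];Z[L+m+1]\,\big|\,G_{tm},\omega\bigr).
\]
By the chain rule, the sum of these bounds over $m$ is at most $H(Z[t,j]\,|\,\omega)=H(Z)/((L+M)k)$. Summing over $t$ and $j$ gives $\E\sum_{t,m}\delta_{tm}\le H(Z)$.
\end{IEEEproof}

Fix such a labelling and such an $m$, and write $G_t=G_{tm}$ and $\delta_t=\delta_{tm}$.

\begin{proposition}\label{prop:real}
For each $M$ there is a finitely valued random variable $U_M$, jointly distributed with $Z$, such that for every function $F$ of $Z$,
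\[
H(F|U_M)=\sum_{t=1}^Lh(F[t]\,|\,G_t)+o(1).
\]
\end{proposition}
\begin{IEEEproof}
Fix $t$, and write $V=Z[t]$, $G=G_t$ and $\delta=\delta_t$. Let $C_j$ consist of $G$ and all functions of $Z[t,j]$ and the coins. For $j=1,\ldots,k$ in turn, apply (P2) over $C_j$ to the polymatroid built so far, and keep only the copy $\K^j$ of $\K^0=\K$.

The coins other than $\omega$ are independent of $(Z,W,\omega)$. So for a function $B$ of $D=(Z,\omega)$, and a finite set $A$ of elements present before step $j$,
\begin{equation}\label{eq:copy}
h(B^j|A)\ge h(B|C_j)=h(B\,|\,G,\omega,Z[t,j]).
\end{equation}
Equality holds if $A$ determines $(G,\omega,Z[t,j])$, because these elements are shared.

Take $B=D$ and $A=(G,D^0,\ldots,D^{j-1})$, first alone and then together with a tuple $R$ of coins other than $\omega$. This shows that $I_h(R;D^j|G,D^0,\ldots,D^{j-1})=0$. Since $R$ is independent of $(G,D^0)$, it is independent of $\bD$. We thus have a system of copies. Let $Q=Q_t$ be its type.

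Put $\bV=(V^1,\ldots,V^k)$. Each $Z[t,j]$ is shared by $\K^0$ and $\K^j$, so $(\bV,\omega)$ determines $V$. By \eqref{eq:copy} and the definition of $\delta$,
\[
h(\bV|G,\omega)\ge h(V|G)+\sum_{j=1}^kh(V\,|\,G,\omega,Z[t,j])=k\,h(V|G)-\delta .
\]
On the other hand, $h(\bV|G)\le k\,h(V|G)$. As $G$ contains $\tau$, we get $I_h(J;\bV|G)\le\delta$, that is,
\begin{equation}\label{eq:J}
h(J|\bV,G)\ge\log k-\delta .
\end{equation}
Let $f=F[t]$, which is a function of $V$, and let $\mathbf f=(f^1,\ldots,f^k)$. Then
\begin{equation}\label{eq:f}
h(\mathbf f|G)\ge h(\bV|G)-k\,h(V|f,G)\ge k\,h(f|G)-\delta .
\end{equation}

We now pass to $Q$. By Proposition \ref{prop:type}(b), $V=V^J$ almost surely, and all $V^j$ are erased exactly when $\tau\ne t$. By \eqref{eq:J} and Proposition \ref{prop:type}(c),
\begin{equation}\label{eq:q1}
H_Q(J|\bV)\ge\log k-\delta .
\end{equation}
A second use of (c) gives
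\begin{align}
h(f|G)&\ge h(J|\bV,G)-h(J|\bV,f)\nonumber\\
&\ge\log k-\delta-H_Q(J|\bV,f)\nonumber\\
&\ge H_Q(f|\bV)-\delta,\label{eq:q2}
\end{align}
where the last step uses that $(J,\bV)$ determines $f$ under $Q$.

Let $\hat P$ be the empirical distribution of $V^1,\ldots,V^k$. We can specify $\mathbf f$ by its empirical distribution and its position in its type class. So by \eqref{eq:f} and Proposition \ref{prop:type}(d),
\begin{equation}\label{eq:q3}
k\,h(f|G)-\delta\le H_Q(\mathbf f)\le k\,\E_QH_{\hat P}(f)+(|\mathcal Z|+1)\log(k+1).
\end{equation}

Finally, draw $t$ uniformly from $\{1,\ldots,L\}$, and sample from $Q_t$ conditioned on $\tau=t$. Put $Z=V$ and $U_M=(t,\bV)$. By Proposition \ref{prop:type}(a), $Z$ has the source distribution, and the conditioning event has probability $1/(L+M)$. Off this event, all $V^j$ and $f$ are erased and contribute nothing to $H_Q(f|\bV)$ or to $H_{\hat P}(f)$. Sum \eqref{eq:q2} and \eqref{eq:q3} over $t$. Since $\sum_t\delta_t=o(1)$ and $L\log(k+1)/k=o(1)$,
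\[
\lambda H(F|U_M)-o(1)\le\sum_th(F[t]\,|\,G_t)\le\lambda\,\E H_{\hat P}(F)+o(1).
\]
Given $\bV$, the distribution $\hat P$ is the law of $V^J$ for a uniform index $J$. By \eqref{eq:q1} and data processing for relative entropy,
\[
\lambda\,\E\,D_{\mathrm{KL}}(P_{Z|U_M}\|\hat P)\le\sum_t\delta_t=o(1).
\]
Pinsker's inequality, and uniform continuity of entropy on the fixed alphabet $\mathcal Z$, give $\E H_{\hat P}(F)=H(F|U_M)+o(1)$. Since $\lambda\to1$, the proposition follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Write $\mathbf Y=(Y[1],\ldots,Y[L])$. Apply Proposition \ref{prop:real} to $(F,Y)$ and to $Y$, and subtract:
\begin{align}
H(F|U_M,Y)&=\sum_{t=1}^Lh\bigl(F[t]\,\big|\,W_m,\mathbf Y,Z[1],\ldots,Z[t-1]\bigr)+o(1)\nonumber\\
&\le h\bigl(F[1],\ldots,F[L]\,\big|\,W_m,\mathbf Y\bigr)+o(1).\label{eq:chain}
\end{align}
For $F=Z$ the inequality is an equality.

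Let $Z_*=Z[\tau>L]$. Then $H(Z_*|\tau)=(1-\lambda)H(Z)=o(1)$. Conditioning also on $Z_*$ thus changes the rank in \eqref{eq:chain} by $o(1)$, and turns it into
\[
h(F|W,Y,\tau,Z_*)=h(F|W,Y,\tau)+o(1)=h(F|W,Y)+o(1).
\]
Hence $U_M$ satisfies \eqref{eq:m2} and \eqref{eq:m3} up to $o(1)$.

Next, $I_h(W;Z,\tau|X)=0$, by hypothesis and by the independence of the coins. It follows that
\begin{align*}
h(Z[t]\,|\,G_t,X[t])&\ge h\bigl(Z[t]\,\big|\,W,X,\tau,Z[\tau\ne t]\bigr)\\
&=H\bigl(Z[t]\,\big|\,X,\tau,Z[\tau\ne t]\bigr)=\frac{H(Z|X)}{L+M}.
\end{align*}
Applying Proposition \ref{prop:real} to $Z$ and to $X$ gives $H(Z|U_M,X)\ge H(Z|X)-o(1)$. So \eqref{eq:m1} also holds up to $o(1)$.

Up to relabelling, $Z$ has finitely many functions $F$. By Carath\'eodory's theorem, each $U_M$ can be replaced by a variable on a fixed finite alphabet, without changing the law of $Z$ or any $H(F|U_M)$. A limit point of the resulting joint distributions gives the required $U$.
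\end{IEEEproof}

\section{Gap in the LP bound}\label{app:lp}

We prove Theorem \ref{thm:lp}. Let $X$ be uniform on $\{\pm1\}^d$. Given $X$, let $X'$ be uniform among the sign vectors orthogonal to $X$. Let the demand $F$ be an independent fair bit. Put $Y=X$ if $F=1$, and $Y=X'$ if $F=0$. The source is $Z=(X,Y,F)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lp}, part 1]
Fix $\cL$. Store the sources and auxiliary variables in classical registers. Let $W$ be a $d$-dimensional quantum system prepared in the pure state $X/\sqrt d$. Let $h$ assign to each set of registers its von Neumann entropy. For a tuple $A$ of classical registers,
\[
h(A)=H(A),\qquad h(A,W)=H(A)+\sum_a\Pr(A=a)\,S(\rho_a),
\]
where $\rho_a=\E[XX^{\mathsf T}/d\,|\,A=a]$ and $S(\rho)=-\operatorname{tr}\rho\log\rho$.

The function $h$ is submodular by strong subadditivity \cite{LR}. It is monotone, because a classical register has nonnegative conditional entropy and $h(W|A)\ge0$ by the formula above. So $h$ is a polymatroid that agrees with $H$ on the sources and $\cL$.

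The state is pure given $X$, so $h(W|X)=0$. Also $h(W)\le\log d$. Given $Y=y$, the state is supported on the line through $y$ if $F=1$, and on its orthogonal complement if $F=0$. Hence $h(F|W,Y)=0$. Assign $W$ to the helper's edge, a parallel element of the polymatroid to the relay edge, and a constant to the private edge. All constraints of the LP bound then hold.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lp}, part 2]
Let $(C_0,0)\in\R$. By Theorem \ref{thm:tight}, there is $U$ with
\[
I(U;Z|X)=0,\qquad H(F|U,Y)=0,\qquad C_0\ge I(U;X|Y).
\]
Suppose that orthogonal vectors $x,x'$ are both possible values of $X$ given $U=u$. Then $(U,Y)=(u,x')$ occurs with both values of $F$, which is impossible. So the support of $X$ given $U=u$ contains no orthogonal pair.

We bound the size of such a set by the argument of Frankl and Wilson \cite{FW}. Split it into four classes, according to the first coordinate and the parity of the number of entries $-1$. For distinct $x,y$ in one class, $\langle x,y\rangle$ is a nonzero multiple of $4$ of absolute value less than $4p$. It is therefore not divisible by $p$. So on one class, the matrix $1-\langle x,y\rangle^{p-1}$ is the identity modulo $p$. Its rows are polynomials in $y$ of degree less than $p$, and $y_i^2=1$. The class thus has at most $\sum_{i<p}\binom di\le2^{h_b(1/4)d}$ elements. Consequently
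\[
I(U;X)\ge(1-h_b(1/4))d-2\ge0.18\,d-2 .
\]

The bit $F$ is a function of $(X,Y)$ and is independent of $(U,X)$. Also $I(X;X')=d-\log\binom d{d/2}\le\log(d+1)$. Therefore
\begin{align*}
C_0\ge I(U;X|Y,F)&=\tfrac12\bigl(I(U;X)-I(U;Y|F=0)\bigr)\\
&\ge\tfrac12\bigl(I(U;X)-I(X;X')\bigr)\\
&\ge0.09\,d-1-\tfrac12\log(d+1).
\end{align*}
Since $d\ge12$, the last expression is at least $0.09\,d-\log d$.
\end{IEEEproof}

\end{document}
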